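# A Tight Bound on the Larger Provider's Head Start in Launching Innovative Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless service providers (WSPs) compete over when to add rollover and sharing to their data plans. Wang and Duan model this as a duopoly game with committed launch dates. They predict that the smaller WSP moves first, and expect this to persist with several plans and heterogeneous users. We determine how far the prediction holds when each user class follows their model and is upgraded by the first plan that fits it. Let $\eta_1>\eta_2$ be the market shares, $\eta_0$ the proportion of new users and $S$ the discount rate. In every pure equilibrium, any head start $H$ of the larger WSP satisfies
$$1-e^{-SH}<\rho:=\frac{2\eta_2(\eta_2+\eta_0)}{\eta_1(2\eta_2+\eta_0)}.$$
Markets with four plans show that this bound is tight for all $\eta_0,\eta_1,\eta_2$. If $\eta_0\le 2(\eta_1-\eta_2)$, these markets force a nearly extremal head start in every equilibrium, pure or mixed. The expectation therefore fails at every market share. The examples use overlapping plans and classes with very different churn rates and savings, some above a cap that Wang and Duan adopt in their main analysis. Without overlap, the larger WSP can lead in a pure equilibrium only if $\rho>1$, which requires a share below $2/3$, and this condition is sharp.

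## 1 Introduction

Rollover and shared data plans lower the bills of a WSP's own subscribers and attract subscribers from elsewhere. The loss grows with the WSP's own size, while the gain grows with its rival's size. It is natural to predict that the smaller WSP launches first, and this is the main message of Wang and Duan [1], who study one plan at a time.

In practice a WSP sells many tariffs and can upgrade different groups of them on different dates. The conclusion of [1] proposes to study a variety of plans for heterogeneous users, and states the expectation that the smaller WSP will still be first. This leads to our question: can the larger WSP be the pioneer, and by how long?

The game in [1] builds on the churn model used for 4G upgrades in [2]. Other work on rollover studies price competition [3] and a monopolist's menu of data caps [4], without launch timing. The reluctance of a large incumbent to innovate is Arrow's replacement effect [5], which also appears in the dynamic duopoly of [6]. An incumbent may nevertheless move first to preempt entry [7], and a monopolist may stagger its products to limit cannibalization [8]. Games with committed adoption dates go back to [9], and [10] studies preemption when firms can react. Closest in spirit is [11], where a third firm reverses the expected order of entry in a preemption game. Our reversal has two firms that differ only in size, and it comes from overlap between their products. We know of no earlier bound on the head start, and no earlier resolution of the expectation in [1].

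Our main contributions are as follows.

- *A bound for every catalog of plans:* For any number of plans and user classes, a head start of the larger WSP in a pure equilibrium satisfies $1-e^{-SH}<\rho$ (Theorem 3.1).
- *The exact range of the prediction without overlap:* If no two plans fit a common class, the larger WSP can lead in a pure equilibrium of some market exactly when $\rho>1$. Even then, another pure equilibrium exists in which it does not lead (Theorem 3.2).
- *A matching counterexample with overlap:* Four plans approach the bound for all market shares. When $\eta_0\le2(\eta_1-\eta_2)$, they do so in every equilibrium (Theorem 4.1). In a market without new users, the supremum of the head start over pure equilibria is thus $\frac1S\ln\frac{\eta_1}{\eta_1-\eta_2}$. These examples exceed the cap on savings used in [1] (Remark 4.1).

Section 2 formulates the game. Section 3 proves the bound and treats catalogs without overlap. Section 4 gives the construction, and Section 5 concludes. We use the profit functions of [1] but none of its equilibrium results.

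## 2 System Model and Problem Formulation

There are two WSPs with market shares $\eta_1>\eta_2>0$, where $\eta_1+\eta_2=1$. The rival of WSP $i$ is WSP $j$. We measure time in units of $1/S$, so that the discount rate is 1.

### 2.1 User Classes and Plans

Users form finitely many *classes*. Each class is a copy of the rollover market or the shared-plan market of [1], with the parameters in Table 1. WSP $i$ holds the fraction $\eta_i$ of every class, and each class has a pool of new users $\eta_0\ge0$ times its existing size. Prices and churn rates are the same at both WSPs.

**Table 1: Parameters of a class**

| Symbol | Description |
|---|---|
| $w>0$ | total bill of the existing users after the upgrade |
| $\Delta>0$ | their total saving from the upgrade |
| $a$, $b$ | churn rate and arrival rate, with $0\le b<a$ |
| $v=aw$ | initial revenue flow from churn |
| $z=\eta_0bw$ | initial revenue flow from arrivals |

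In the notation of [1], a rollover class has $w=2\alpha N\mathbb EC_h^r$ and $w+\Delta=2\alpha N\mathbb EC_h$. A shared class has $w=N\mathcal E$ and $w+\Delta=N\mathcal D$.

All positive values of $w$ and $\Delta$ can occur. Suppose a user consumes twice his quota with probability $\pi$ and nothing otherwise, independently each month. Rollover lowers his probability of overage from $\pi$ to $\pi^2$, so a suitable tariff and $\pi$ give any ratio $\Delta/w$.

There is a finite catalog of *plans*, each of which *fits* a nonempty set of classes. A WSP *serves* a class from its first launch of a plan that fits the class. A second such plan brings no further saving. Two plans *overlap* if they fit a common class, as rollover for all 4G tariffs and rollover for all prepaid tariffs would. The paper [1] does not specify a model with several plans. We use this one because it leaves the dynamics within each class unchanged.

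### 2.2 Problem Formulation for the Timing Game

Suppose WSP $i$ serves a class from time $t$ and its rival from time $u$. Once either serves it, the rival's unserved users churn at rate $a$ and new users arrive at rate $b$. New users split equally when both WSPs serve the class, and users on an upgraded plan stay. Define
$$I_a(h)=\int_0^h e^{-(1+a)s}\,ds,\qquad \psi_a(h)=I_a(h)+e^{-(1+a)h}.$$
The function $\psi_a$ is nonincreasing, from $1$ to $1/(1+a)$. Set
$$c_i=d_i=\eta_i\ \ \text{(rollover)},\qquad c_i=\eta_i\frac{a+\eta_i}{1+a},\ \ d_i=\eta_i^2\ \ \text{(shared)}.$$
The profits (13), (14), (22) and (23) of [1] then take a common form. We have $R_i(\infty,\infty)=\eta_i(w+\Delta)$, and otherwise
$$R_i(t,u)=\eta_i(w+\Delta)+e^{-t}\Big[\eta_jvI_a(u-t)+\tfrac z2\big(I_b(u-t)+I_b(\infty)\big)-c_i\Delta\Big],\quad t\le u,$$
$$R_i(t,u)=R_i(u,u)-e^{-u}\Big[(\eta_iv-d_i\Delta)I_a(t-u)+\tfrac z2I_b(t-u)\Big],\quad t>u.$$
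These functions are continuous on $[0,\infty]^2$. The timing game is as follows.

- Players: WSPs 1 and 2.
- Strategy spaces: each WSP commits to a launch date in $[0,\infty]$ for every plan, where $\infty$ means never.
- Payoff functions: the sum of $R_i$ over all classes, evaluated at the service dates.

If WSP 1's first launch is strictly earlier than WSP 2's, the difference $H\in(0,\infty]$ is its *head start*.

Differentiating in $t$ gives
$$R_i(t,u)=R_i(\infty,u)+\int_t^\infty e^{-s}m_i(s,u)\,ds.\tag{1}$$
The *marginal gain* $m_i(s,u)$ equals $L_i(u-s)$ when WSP $i$ is ahead ($s<u$), and $F_i(s-u)$ when it is behind ($s>u$), where
$$L_i(h)=\eta_jv\,\psi_a(h)+\tfrac z2\big(\psi_b(h)+\psi_b(\infty)\big)-c_i\Delta,\tag{2}$$
$$F_i(h)=(\eta_iv-d_i\Delta)e^{-ah}+\tfrac z2e^{-bh}.\tag{3}$$

The marginal gain *of a plan* at time $s$ is the sum of $m_i$ over the classes that it fits and that the WSP's other plans do not yet serve. By (1), moving a launch earlier across an interval is profitable if this sum is positive there. Moving it later is profitable if the sum is negative.

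## 3 Upper Bound on the Head Start

A pioneer must prefer not to delay, and its rival must prefer not to copy it. The next lemma compares these two incentives within one class. Write
$$\sigma=\frac{2(\eta_2+\eta_0)}{2\eta_2+\eta_0}\in[1,2),\qquad\text{so that}\qquad\rho=\sigma\,\frac{\eta_2}{\eta_1}.$$

**Lemma 3.1.** *Let $h\in(0,\infty]$ and $G(h)=\int_0^he^{-s}F_2(s)\,ds$. In every class,*
$$\sigma G(h)>(1-e^{-h})\big[L_1(h)+(1-\rho)c_1\Delta\big].\tag{4}$$

**Proof:** Put $q=1-e^{-h}$. Since $I_a(h)\ge qe^{-ah}$, we have
$$q\psi_a(h)\le qI_a(h)+e^{-h}I_a(h)=I_a(h),$$
and likewise for $b$. Integration by parts gives
$$bI_b(h)=e^{-h}(1-e^{-bh})+\int_0^he^{-s}(1-e^{-bs})\,ds,$$
which increases with $b$. Hence $zI_b(h)\le\eta_0vI_a(h)$. With $\psi_b(\infty)\le\psi_b(h)$, these facts give
$$q\big(L_1(h)+c_1\Delta\big)\le\eta_2vI_a(h)+zI_b(h)\le\sigma\Big(\eta_2vI_a(h)+\tfrac z2I_b(h)\Big).$$
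The right side equals $\sigma G(h)+\sigma d_2\Delta I_a(h)$. We have $I_a(h)<q$. We also have $d_2\le(\eta_2/\eta_1)c_1$, which is an equality for rollover and follows from $c_1\ge\eta_1^2$ for sharing. Thus $\sigma d_2\Delta I_a(h)<\rho qc_1\Delta$, and (4) follows. ∎

**Theorem 3.1.** *For any classes and any catalog, if WSP 1 has head start $H$ in a pure equilibrium, then $1-e^{-H}<\rho$.*

**Proof:** Let $t_0$ be WSP 1's first launch date, and let $K$ be the set of classes that it serves from $t_0$. WSP 2 serves class $k\in K$ from $t_0+h_k$, where $h_k\ge H$.

WSP 1 could slightly postpone all its launches at $t_0$. WSP 2 could launch those same plans at $t_0$. Either deviation changes service dates only in $K$. Neither is profitable, so
$$\sum_{k\in K}L_{1k}(h_k)\ge0,\qquad\sum_{k\in K}G_k(h_k)\le0.\tag{5}$$
Put $Q=1-e^{-H}$. Since $L_1+c_1\Delta\ge0$ and $Q\le1-e^{-h_k}\le1$, Lemma 3.1 gives
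$$\sigma G_k(h_k)>Q\,L_{1k}(h_k)+(Q-\rho)c_{1k}\Delta_k.$$
Summing over $K$ and using (5) yields $Q<\rho$. ∎

When plans do not overlap, all classes of a plan have the same lag, and more can be said.

**Theorem 3.2.** *Suppose that no two plans overlap.*

1. *If WSP 1 has a head start in a pure equilibrium, then $\rho>1$.*
2. *If $\rho>1$, then markets with one plan and one rollover class have pure equilibria with arbitrarily long head starts.*
3. *If a pure equilibrium exists, then one exists in which WSP 1 has no head start.*

The proof is in Appendix A. The condition $\rho>1$ never holds when $\eta_0=0$. For $\eta_0=1$ it means $\eta_1<(9-\sqrt{17})/8\approx0.61$, and the threshold tends to $2/3$ as $\eta_0\to\infty$. Part 2 takes place in the original game of [1]. Part 3 shows that heterogeneous users alone cannot make the larger WSP lead in all pure equilibria, provided one exists.

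## 4 Tightness with Overlapping Plans

Overlap changes the conclusion. Define
$$\rho'=\frac{\eta_2(2\eta_1+\eta_0)}{\eta_1(2\eta_2+\eta_0)}\in(0,1].$$
Note that $\rho\le\rho'$ exactly when $\eta_0\le2(\eta_1-\eta_2)$.

**Theorem 4.1.** *Fix $\eta_1>\eta_2$, $\eta_0\ge0$ and $0<H<\infty$ with $1-e^{-H}<\rho$. There is a market with four plans and nine rollover classes such that:*

1. *it has a pure equilibrium in which WSP 1's head start exceeds $H$;*
2. *if also $1-e^{-H}<\rho'$, then in every equilibrium, pure or mixed, WSP 1's head start exceeds $H$ with probability one.*

For example, let $\eta_1=3/4$, $\eta_0=0$ and $S=0.1$ per year. Without overlap, WSP 1 never leads in a pure equilibrium. With overlap it can be forced to lead by four years, and no pure equilibrium gives it $10\ln(3/2)\approx4.05$ years or more.

### 4.1 The Market

Choose $\gamma$ with $1-e^{-H}<\gamma<\min(\rho,1)$. Then choose $T>H$ close to $H$, and small $\epsilon,\tau>0$, so that
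$$1-e^{-T-\tau}+\epsilon+3\tau<\gamma,\qquad\gamma+\epsilon<\min(\rho,1),\qquad\epsilon<\rho',\qquad\tau<T.\tag{6}$$
If $1-e^{-H}<\rho'$, make these choices so that also
$$\gamma+\epsilon<\rho'.\tag{7}$$
Let $r=\eta_1/\eta_2$ and $M=6/(r-1)$. The plans are A, B, C and D, and Table 2 lists the classes.

**Table 2: The limit market**

| Class | Fitting plans | $v$ | $\Delta$ | $a$ |
|---|---|---|---|---|
| 1 | A, C | $0$ | $\gamma$ | $0$ |
| 2 | A, D | $2\eta_2/(2\eta_2+\eta_0)$ | $0$ | $0$ |
| 3 | A, B | $0$ | $\epsilon$ | $1$ |
| 4 | B, C | $4$ | $0$ | $0$ |
| 5 | B, C | $0$ | $4$ | $(\ln2)/\tau$ |
| 6 | B, C | $0$ | $4(r-1)$ | $\infty$ |
| 7 | C, D | $0$ | $2$ | $(\ln2)/\tau$ |
| 8 | B | $M$ | $rM-\epsilon e^{-T}$ | $0$ |
| 9 | D | $M$ | $rM$ | $0$ |

All classes have $b=0$. Class 2 has $z=\eta_0v$, and the others have $z=0$. The entries $0$ and $\infty$ are limits of admissible values. We first solve the *limit game*, whose payoffs are the integrals in (1) with these parameters. Appendix B shows that these payoffs are continuous and transfers the result to admissible markets.

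Table 3 groups the classes by their fitting plans. It lists the marginal gains (2) and (3), divided by the WSP's own share. A dash marks an entry that is not needed.

**Table 3: Marginal gains per unit of market share**

| Group | WSP 1 ahead | WSP 1 behind by $h$ | WSP 2 ahead | WSP 2 behind by $h$ |
|---|---|---|---|---|
| AC | $-\gamma$ | $-\gamma$ | $-\gamma$ | $-\gamma$ |
| AD | $\rho$ | $\rho'$ | – | $1$ |
| AB | $-\epsilon$ | $-\epsilon e^{-h}$ | $-\epsilon$ | $-\epsilon e^{-h}$ |
| BC | $4/r-4r$ | $4(1-2^{-h/\tau})$ | $0$ | $4(1-2^{-h/\tau})$ |
| CD | $-2$ | $-2\cdot2^{-h/\tau}$ | $-2$ | $-2\cdot2^{-h/\tau}$ |
| B | $\le-5$ | $\le-5$ | $\epsilon e^{-T}$ | – |
| D | $\le-5$ | $\le-5$ | $0$ | – |

Write WSP $i$'s launch dates as $(A_i,B_i,C_i,D_i)$. The intended outcome is
$$s_1^*=(0,\ \infty,\ T+\tau,\ \infty),\qquad s_2^*=(\infty,\ T,\ \infty,\ T+2\tau).$$

WSP 1 launches A at once to win class 2, which is worth $\rho$ and costs $\gamma$ in class 1. WSP 2 could defend class 2 with A, but it would then bear the cost $\gamma$ forever. Plan D defends class 2 without this cost, but D is expensive until WSP 1 has launched C. In turn, C is a response to B, which class 3 delays until $T$. WSP 2 therefore waits, because its temporary loss of about $1-e^{-T}$ is smaller than $\gamma$.

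### 4.2 Equilibrium of the Limit Game

**Lemma 4.1.**

1. *Against any strategy of WSP 2, every best reply of WSP 1 has $B_1=D_1=\infty$.*
2. *If WSP 1 uses only strategies $(0,\infty,C_1,\infty)$ with $C_1\le T+\tau$, then every best reply of WSP 2 has $A_2=C_2=\infty$.*

*Both statements allow the rival to mix.*

**Proof:** For WSP 1, the marginal gain of B is always at most $-5+4$, and that of D is at most $-5+2$. This proves part 1.

For part 2, suppose $t=\min(A_2,C_2)<\infty$, and put $t'=t+T+\tau$. Let WSP 2 drop A and C, launch B at $\min(B_2,t)$ and launch D at $\min(D_2,t')$. Its payoff per unit of share changes as follows.

- In group AC it gains $\gamma e^{-t}$.
- In AD, any postponement lies within $[t,t']$, so it loses at most $e^{-t}(1-e^{-T-\tau})$.
- In AB, the service date is unchanged or advances to $t$, so it loses at most $\epsilon e^{-t}$.
- In BC, B and D, service dates can only advance and marginal gains are nonnegative, so it loses nothing.
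- In CD, a later service date is a gain. An earlier one must equal $t'\ge C_1$, and costs at most $e^{-t'}\int_0^\infty2\cdot2^{-h/\tau}dh<3\tau e^{-t}$.

The total is positive by (6), for every $C_1\le T+\tau$. ∎

**Lemma 4.2.** *Each $s_i^*$ is the unique best reply to $s_j^*$.*

**Proof:** Best replies exist by compactness. Against $s_1^*$, Lemma 4.1 gives $A_2=C_2=\infty$. The marginal gain of B at time $s$ is $\epsilon(e^{-T}-e^{-s})$ plus a term that is zero before $T+\tau$ and nonnegative afterwards. So $B_2=T$. The marginal gain of D is $-1$ before $T+\tau$, and $1-2\cdot2^{-(s-T-\tau)/\tau}$ afterwards. So $D_2=T+2\tau$.

Against $s_2^*$, Lemma 4.1 gives $B_1=D_1=\infty$. After $T+2\tau$, the marginal gain of C is at least $3-2-\gamma>0$, so $C_1\le T+2\tau$. The marginal gain of A is then at least $\rho-\gamma-\epsilon>0$ before $T+2\tau$, and at least $\rho'-\epsilon>0$ afterwards. So $A_1=0$. Finally, the marginal gain of C is negative before $T$, and equals $2-4\cdot2^{-(s-T)/\tau}$ on $(T,T+2\tau)$. So $C_1=T+\tau$. ∎

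**Lemma 4.3.** *Under (7), $s^*$ is the only equilibrium of the limit game, pure or mixed.*

**Proof:** Fix an equilibrium. Payoffs are continuous, so every strategy in its support is a best reply. The following statements hold throughout the support.

*Step 1.* By Lemma 4.1, $B_1=D_1=\infty$. The marginal gain of A for WSP 1 is then always at least $\min(\rho,\rho')-\gamma-\epsilon>0$. So $A_1=0$.

*Step 2.* At any $s>T$, the marginal gain of B for WSP 2 is at least $\epsilon(e^{-T}-e^{-s})>0$. So $B_2\le T$.

*Step 3.* After $T+\tau$, WSP 1 is behind by more than $\tau$ in group BC, which therefore contributes more than $2$. Group CD contributes at least $-2$, and AC is already served. So $C_1\le T+\tau$, and Lemma 4.1 gives $A_2=C_2=\infty$.

*Step 4.* Let $\theta$ be the smallest value of $C_1$ in the support, and let $\theta'=\min(\theta,T)$. For WSP 2, the marginal gain of B is negative before $\theta'$, and that of D is negative before $\theta+\tau$. Hence $B_2\ge\theta'$ and $D_2\ge\theta+\tau$.

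Before $\theta'+\tau$, WSP 1's marginal gain of C therefore consists of $-2$ from CD and less than $2$ from BC. It follows that $\theta\ge\min(\theta,T)+\tau$, which forces $\theta\ge T+\tau$.

Thus WSP 1 plays $s_1^*$, and Lemma 4.2 shows that WSP 2 plays $s_2^*$. ∎

The proof of Theorem 4.1 is completed in Appendix B.

**Remark 4.1.** The main rollover analysis in [1] assumes a cap on savings, which reads $\Delta<2v$ here. A footnote there says that larger savings lead to a similar analysis. Several classes in Table 2 exceed the cap, and we do not prove Theorem 4.1 under it. Theorem 3.1 and parts 1 and 3 of Theorem 3.2 hold with or without the cap. The example in part 2 of Theorem 3.2 can be chosen to satisfy it when $\eta_0\le2\eta_2$.

## 5 Conclusion

The prediction that the smaller WSP launches first holds in a precise range. Without overlap, the larger WSP cannot lead in a pure equilibrium unless $\rho>1$. With overlap, a WSP of any size can be the pioneer in every equilibrium of a suitable market. What remains true for pure equilibria is the bound $1-e^{-SH}<\rho$, and it cannot be improved.

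Three questions remain open. The first is whether a head start can be forced with fewer than four plans, or under the cap of Remark 4.1. The second is whether it can be forced all the way up to the bound when $\eta_0>2(\eta_1-\eta_2)$. The third is whether a similar bound holds for mixed equilibria.

## Appendix A: Proof of Theorem 3.2

Without overlap, the game splits into independent games, one for each plan. It therefore suffices to treat a single plan.

*Part 1.* Here $h_k=H$ for every class. Summing (4) and using (5) gives $0>(1-\rho)\sum_kc_{1k}\Delta_k$. Hence $\rho>1$.

*Part 2.* The condition $\rho>1$ implies $\eta_0>0$ and says that $1+\eta_0/(2\eta_2)<(\eta_2+\eta_0)/\eta_1$. Choose $\beta<1$ close to 1, put $z=\beta\eta_0$, and choose $\Delta$ with
$$1+\frac z{2\eta_2}<\Delta<\frac{\eta_2+z}{\eta_1}.$$
If $\eta_0\le2\eta_2$, we can also take $\Delta<2$. Let $v=1$, $a=\omega$ and $b=\beta\omega$, where $\omega>0$ is small.

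By (3), $F_2$ changes sign once, from negative to positive, at
$$H=\frac1{(1-\beta)\omega}\ln\frac{2\eta_2(\Delta-1)}z.$$
So $H$ is WSP 2's best reply to a launch at time 0, and $H\to\infty$ as $\omega\to0$.

For small $\omega$, we have $L_1\ge(\eta_2+z)/(1+\omega)-\eta_1\Delta\ge\mu$ for some fixed $\mu>0$. Also $F_1\ge-\eta_1\Delta$. A delay by WSP 1 to a date in $(0,H]$ is therefore unprofitable. A delay beyond $H$ loses at least $\mu(1-e^{-H})-\eta_1\Delta e^{-H}$, which is positive for small $\omega$. Thus $(0,H)$ is an equilibrium.

*Part 3.* Suppose WSP 1 has head start $H$ in a pure equilibrium. Let $\ell_i=\sum_kL_{ik}/\eta_i$ and $f_i=\sum_kF_{ik}/\eta_i$. Comparing (2) and (3) term by term gives $\ell_2\ge\ell_1$ and $f_2\ge f_1$. Each $\ell_i$ is nonincreasing.

If $\ell_2(\infty)\le0$, then it is an equilibrium for neither WSP to launch. Otherwise $\ell_2>0$ everywhere. Define
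$$\Phi_i(h)=-\int_0^he^{-s}f_i(s)\,ds,\qquad h\in[0,\infty].$$
The lag $H$ maximizes $\Phi_2$. Since $\Phi_1-\Phi_2$ is nonnegative and nondecreasing, $\Phi_1$ has a maximizer $H'\ge H$.

Let WSP 2 launch at 0 and WSP 1 at $H'$. Then WSP 1 plays a best reply. Since $\ell_2>0$, time 0 is WSP 2's best date in $[0,H']$. This settles the case $H'=\infty$.

If $H'<\infty$, compare WSP 2's options with launching exactly at $H'$, in units of $\eta_2e^{-H'}$. Launching at 0 gains $\int_0^{H'}e^h\ell_2(h)\,dh$, and launching after $H'$ gains at most $\max\Phi_2$. Now
$$\int_0^{H'}e^h\ell_2(h)\,dh\ge\int_0^He^h\ell_1(h)\,dh\ge\max\Phi_1\ge\max\Phi_2.$$
The middle inequality holds because WSP 1 did not prefer to follow in the original equilibrium. So the new profile is an equilibrium. ∎

## Appendix B: Proof of Theorem 4.1

*Admissible markets.* For small $\omega>0$, replace every entry $0$ in Table 2 by $\omega$, and the entry $\infty$ by $1/\omega$. Set $w=v/a$ in each class. Give class 2 the arrival rate $b=(1-\omega)a$, so that $z=(1-\omega)\eta_0v$, and give the other classes $b=0$. This defines a market of the kind described in Section 2.

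Subtract the terms $R_i(\infty,u)$ in (1) from the payoffs. They do not depend on WSP $i$'s strategy, so best replies are unchanged. For any service dates, the resulting payoff in one class differs from its limit by at most
$$\sup_h|L_i^\omega(h)-L_i^0(h)|+\int_0^\infty e^{-h}|F_i^\omega(h)-F_i^0(h)|\,dh.$$
The first term tends to zero because $0<\psi_a\le1$, because $\psi_a\to1$ uniformly as $a\to0$, and because $v\to0$ in every class whose limiting churn rate is nonzero. The second tends to zero by dominated convergence. Hence the payoffs converge uniformly on the compact space of profiles, and the limit payoffs are continuous.

*Part 2.* We use the standard closed-graph argument. Take any sequence $\omega_n\to0$, an equilibrium of each market, and a point $s_i^n$ in the support of WSP $i$'s strategy. Along a subsequence, the equilibria converge weakly and $s_i^n$ converges.

By uniform convergence, the weak limit is an equilibrium of the limit game, so it equals $s^*$ by Lemma 4.3. Each $s_i^n$ is a best reply, so its limit is a best reply to $s_j^*$. By Lemma 4.2, this limit is $s_i^*$.

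Thus, for small $\omega$, the supports of all equilibria lie in any prescribed neighborhood of $s^*$. Choose the neighborhood so that $A_1<(T-H)/2$ and all of WSP 2's dates exceed $(T+H)/2$. The head start then exceeds $H$.

*Part 1.* Let $X$ be the box of triples $\xi=(B_2,C_1,D_2)$ whose coordinates are within $\tau/3$ of $\xi^*=(T,T+\tau,T+2\tau)$. Extend $\xi$ to a profile by setting $A_1=0$ and the other four dates to $\infty$. Let $\Gamma^\omega(\xi)$ list the marginal gains per unit of share of these three launches, each at its own date. By Table 3,
$$\Gamma^0(\xi)=\Big(\epsilon(e^{-T}-e^{-B_2}),\ \ 2-4\cdot2^{-(C_1-B_2)/\tau},\ \ 1-2\cdot2^{-(D_2-C_1)/\tau}\Big).$$
This map vanishes at $\xi^*$, and its Jacobian is triangular with positive diagonal.

On $X$, every lead or lag that enters $\Gamma^\omega$ is either infinite or confined to a compact subset of $(0,\infty)$. So (2) and (3) give $\Gamma^\omega\to\Gamma^0$ in $C^1(X)$. A nondegenerate zero persists under such perturbations. Hence, for small $\omega$, the map $\Gamma^\omega$ has a zero $\xi^\omega$ with $\xi^\omega\to\xi^*$, and each of its components is strictly increasing in its own date on $X$.

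We show that the profile given by $\xi^\omega$ is an equilibrium. By uniform convergence and Lemma 4.2, all best replies to it converge to $s^*$ as $\omega\to0$. We may therefore assume that a best reply has its dates $B_2,C_1,D_2$ in their intervals, has $A_1<T/2$, and has its other dates beyond $T+3\tau$.

For WSP 2, plans A and C then affect only class 1. Its marginal gain there is $(\omega-\gamma)e^{-\omega h}<0$, so $A_2=C_2=\infty$. No class is fitted by both B and D, so the payoff is a function of $B_2$ plus a function of $D_2$. Each is maximized on its interval exactly where the corresponding component of $\Gamma^\omega$ vanishes.

For WSP 1, plans B and D affect only classes 8 and 9. These have $v<\Delta$ and $z=0$, so its marginal gains there are negative and $B_1=D_1=\infty$. On $[0,T/2]$, the marginal gain of A converges uniformly to $\rho-\gamma-\epsilon>0$, so $A_1=0$. The best date for C is then the zero of the second component of $\Gamma^\omega$.

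Each WSP's best reply is thus its own part of the profile. This pure equilibrium has head start $B_2$, which tends to $T>H$ as $\omega\to0$. ∎
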